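\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,natbib}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Minimize}{\operatornamewithlimits{minimize}}

\begin{document}

\title{One More Coin: A Short Proof of the Rounding Bound for the
  Prototype Vector Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The prototype vector machine (PVM) of Bien and Tibshirani summarizes $n$
labeled points by solving a covering problem with slack variables. Its
main guarantee is that independent rounding of the linear programming
relaxation gives an expected objective at most $n/e$ above the optimal
value of the relaxation. We give a simpler proof of this bound, for the
same algorithm and with the same constant. The original proof bounds the
probability that a point is uncovered by an exponential function of its
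slack, and then linearizes that function by convexity. We instead treat
the slack as one more coin in the rounding. The linearization disappears,
and the estimate becomes a single line whose only analytic ingredient is
$1-x\le e^{-x}$. An example shows that the constant $1/e$ cannot be
lowered.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Suppose that points $\x_1,\ldots,\x_n$ carry labels
$y_1,\ldots,y_n\in\{1,\ldots,L\}$, and that each class is to be
represented by a few prototypes drawn from candidates
$\z_1,\ldots,\z_m$. Fix a dissimilarity $d$ and a radius $\epsilon>0$.
We say that $\z_j$ \emph{covers} $\x_i$ when $j$ belongs to
\[
  N_i=\{j: d(\x_i,\z_j)<\epsilon\}.
\]
The sets $N_i$ may be arbitrary, and in particular may be empty.

\citet{BT09} choose the prototypes through an integer program, the
\emph{prototype vector machine} (PVM). To approximate its solution, they
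solve a linear program (LP) and toss an independent coin for each
candidate and class. Their main theoretical result is that the objective
$OBJ$ of the outcome satisfies
\begin{equation}\label{eq:main}
  E[OBJ]\le \frac ne+OPT_{LP}\le \frac ne+OPT_{IP},
\end{equation}
where $OPT_{LP}$ and $OPT_{IP}$ are the optimal values of the two
programs. The purpose of this note is to prove \eqref{eq:main} with no
more analysis than is needed for set cover without slack.

Section \ref{sec:pvm} recalls the integer program. Section
\ref{sec:solving} describes the rounding and the idea of our proof, which
we compare with earlier arguments in Section \ref{sec:related}. Section
\ref{sec:example} gives an example on which the bound is asymptotically
attained. The proofs are in the Appendix and rely on no outside results.
We start with the calculation that we are going to imitate.

\subsection{Rounding for set cover}
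\label{sec:setcover}
A fractional set cover consists of weights $\alpha_j\in[0,1]$ with
$\sum_{j\in N_i}\alpha_j\ge1$ for every $i$. If each $\z_j$ is chosen
independently with probability $\alpha_j$, then $\x_i$ is missed with
probability
\begin{equation}\label{eq:textbook}
  \prod_{j\in N_i}(1-\alpha_j)
  \le \exp\Big(-\sum_{j\in N_i}\alpha_j\Big)\le\frac1e
\end{equation}
\citep[Chapter 14]{V01}. In words, independent coins whose success
probabilities add up to at least one all fail with probability at most
$1/e$.

\section{The prototype vector machine}
\label{sec:pvm}
The PVM charges
\begin{enumerate}
\item[(a)] one unit for each point covered by no prototype of its own
  class,
\item[(b)] one unit each time a point is covered by a prototype of
  another class,
\item[(c)] $\lambda\ge0$ units for each prototype.
\end{enumerate}
Write $\alpha_j^{(l)}=1$ if $\z_j$ is a prototype for class $l$, and
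$\alpha_j^{(l)}=0$ otherwise. With slack variables $\xi_i$ and $\eta_i$
recording the charges (a) and (b), the integer program reads
\begin{subequations}\label{eq:ip}
\begin{align}
  \Minimize\quad&\sum_i(\xi_i+\eta_i)+\lambda\sum_{j,l}\alpha_j^{(l)}
  \nonumber\\
  \text{subject to}\quad
  &\xi_i+\sum_{j\in N_i}\alpha_j^{(y_i)}\ge1\qquad\forall~i,
  \label{eq:cover}\\
  &\sum_{j\in N_i}\sum_{l\ne y_i}\alpha_j^{(l)}\le\eta_i\qquad\forall~i,
  \label{eq:wrong}\\
  &\alpha_j^{(l)}\in\{0,1\},\quad \xi_i,\eta_i\ge0\qquad\forall~i,j,l.
  \nonumber
\end{align}
\end{subequations}
Bien and Tibshirani also observe that \eqref{eq:ip} splits into one
prize-collecting set cover problem per class. Our proof does not use this
fact, but we record it in Appendix \ref{app:split} for completeness.

\section{Solving the problem by rounding}
\label{sec:solving}
\subsection{The algorithm}
\label{sec:algorithm}
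The LP is obtained from \eqref{eq:ip} by allowing
$\alpha_j^{(l)}\in[0,1]$. Given an optimal solution $(\alpha,\xi,\eta)$
of the LP, one iteration of the rounding goes as follows:
\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\begin{enumerate}
\item For all $j$ and $l$, toss independent coins
  $A_j^{(l)}\sim\text{Bernoulli}(\alpha_j^{(l)})$.
\item Compute the smallest feasible slacks,
  \[
    S_i=\prod_{j\in N_i}\big(1-A_j^{(y_i)}\big),\qquad
    T_i=\sum_{j\in N_i}\sum_{l\ne y_i}A_j^{(l)}.
  \]
\item Record $OBJ=\sum_i(S_i+T_i)+\lambda\sum_{j,l}A_j^{(l)}$.
\end{enumerate}
\end{minipage}}
\end{center}
The full algorithm keeps the best of several iterations. We prove in
Appendix \ref{app:bound} that \eqref{eq:main} holds for each iteration,
and hence also for the best one.

\subsection{The slack as one more coin}
\label{sec:idea}
The only terms of $OBJ$ that are not linear in the coins are the
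indicators $S_i$ that $\x_i$ is left uncovered by its own class. So what
we need is $E[S_i]\le\xi_i+1/e$.

The calculation \eqref{eq:textbook} does not apply as it stands, because
the weights covering $\x_i$ may add up to less than one. By
\eqref{eq:cover}, however, $\xi_i$ makes up the shortfall. Imagine, then,
one more coin for $\x_i$, with success probability $\xi_i$. If $\x_i$ is
uncovered, then either the extra coin succeeds, which has probability
$\xi_i$, or it fails along with all the others, which has probability at
most $1/e$. In terms of $p_i=E[S_i]$, this is
\[
  p_i-\xi_i\le(1-\xi_i)\,p_i\le\frac1e.
\]
The algorithm never tosses the extra coin, and in the proof it appears
only as the factor $1-\xi_i$.

\section{Related Work}
\label{sec:related}
The closest argument is the original one \citep[Appendix B]{BT09}. It
first obtains $p_i\le e^{\xi_i-1}$. It then uses the fact that
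$\xi_i\le1$ at an optimum, together with the chord inequality
\begin{equation}\label{eq:chord}
  e^{x-1}\le\frac1e+\Big(1-\frac1e\Big)x\qquad(0\le x\le1),
\end{equation}
and finally raises the coefficient $1-1/e$ to $1$. Comparison with a
chord is the usual way to handle a fractionally covered point. It appears
in the analysis of MAX SAT by \citet{GW94} and, recently, in work on
$k$-median \citep[Lemma 7.12]{B26}. It gives a sharper intermediate
estimate of $p_i$ than ours, and this matters when the goal is a
multiplicative guarantee on the number of points covered. The bound
\eqref{eq:main} gives that extra precision away. Our proof aims directly
at the coefficient $1$, and so needs neither \eqref{eq:chord} nor the
restriction $\xi_i\le1$. In their place it uses only $p_i\le1$.

The ingredients of our argument are known. Randomized rounding goes back
to \citet{RT87}, and \eqref{eq:textbook} is textbook material. Viewing a
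slack variable as a singleton set is the standard reduction from
prize-collecting set cover to set cover \citep{KPS06}. In the journal
version of their paper, \citet[Section 3]{BT11} use this reduction and
actually toss $\text{Bernoulli}(\xi_i)$ coins. They do so in a different
algorithm, which takes the union of logarithmically many draws and has a
logarithmic approximation factor. What we add is the observation that the
same coin, used only in the analysis, proves the additive bound for the
original algorithm.

\section{An example}
\label{sec:example}
One might ask whether the shorter route loses anything in the constant.
It does not. Take a single class, $\lambda=1/n$, and $m=n$ candidates,
with $\z_j$ covering every point except $\x_j$. The LP has a unique
solution, which spreads its weight evenly over the candidates, and one
iteration of the rounding gives
\[
  E[OBJ]-OPT_{IP}=\Big(\frac1e-o(1)\Big)n
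\]
(see Appendix \ref{app:example}). Thus, for a single iteration, no
smaller constant can replace $1/e$ in \eqref{eq:main}.

\section{Discussion}
We have seen that the slack variables of the PVM call for no analysis
beyond that of ordinary set cover. The proof also explains the two terms
in the bound. The value $OPT_{LP}$ pays for all the coins, real and
imagined, and $n/e$ pays for the points at which every coin fails. Since
only feasibility is used, the same guarantee holds for any feasible point
of the LP, with its objective value in place of $OPT_{LP}$.

\appendix
\section{Separation by class}
\label{app:split}
The statement and argument in this section are those of \citet{BT09}, in
condensed form.

\medskip\noindent
\textbf{Claim:} \emph{The program \eqref{eq:ip} splits into $L$
prize-collecting set cover problems. In the $l$th, each uncovered point
of class $l$ costs $1$, and choosing $\z_j$ costs
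$C_l(j)=\lambda+|\{i: j\in N_i,\ y_i\ne l\}|$.}
\begin{proof}
Minimizing over $\eta_i$ sets it equal to the left side of
\eqref{eq:wrong}. After we collect the coefficient of each
$\alpha_j^{(l)}$, the objective is
\[
  \sum_{l}\Big[\sum_{i:y_i=l}\xi_i+\sum_jC_l(j)\,\alpha_j^{(l)}\Big].
\]
The brackets have no variables in common, and each remaining constraint
involves the variables of just one bracket.
\end{proof}

\section{Proof of the rounding bound}
\label{app:bound}
\textbf{Claim:} \emph{Each iteration of the algorithm in Section
\ref{sec:algorithm} satisfies}
\[
  E[OBJ]\le\frac ne+OPT_{LP}\le\frac ne+OPT_{IP}.
\]
\begin{proof}
By independence,
$p_i=E[S_i]=\prod_{j\in N_i}(1-\alpha_j^{(y_i)})\in[0,1]$. Hence
\[
  p_i-\xi_i\;\le\;(1-\xi_i)\,p_i\;\le\;e^{-\xi_i}p_i
  \;\le\;\exp\Big(-\xi_i-\sum_{j\in N_i}\alpha_j^{(y_i)}\Big)
  \;\le\;\frac1e,
\]
where the first step is $p_i\xi_i\le\xi_i$, the middle two use
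$1-x\le e^{-x}$, and the last is \eqref{eq:cover}. Also
$E[A_j^{(l)}]=\alpha_j^{(l)}$, so $E[T_i]\le\eta_i$ by \eqref{eq:wrong}.
Summing,
\[
  E[OBJ]\le\sum_i\Big(\frac1e+\xi_i+\eta_i\Big)
  +\lambda\sum_{j,l}\alpha_j^{(l)}=\frac ne+OPT_{LP}.
\]
Finally, $OPT_{LP}\le OPT_{IP}$ because the LP relaxes \eqref{eq:ip}.
\end{proof}

\section{Details of the example}
\label{app:example}
Let $n\ge2$, $L=1$ and $\lambda=1/n$, and drop the class superscript. Take
$\x_1,\ldots,\x_n$ to be the standard basis of $\RR^n$, and let
$\z_j=-\x_j$. The Euclidean distance from $\x_i$ to $\z_j$ is $\sqrt2$ if
$i\ne j$ and $2$ if $i=j$, so $\epsilon=3/2$ gives $N_i=\{j:j\ne i\}$.

Adding the $n$ constraints \eqref{eq:cover} gives
$\sum_i\xi_i+(n-1)\sum_j\alpha_j\ge n$. Every feasible point of the LP
therefore satisfies
\[
  \sum_i(\xi_i+\eta_i)+\frac1n\sum_j\alpha_j
  \;\ge\;\frac{\sum_i\xi_i+(n-1)\sum_j\alpha_j}{n(n-1)}
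  \;\ge\;\frac1{n-1}.
\]
Equality holds throughout exactly when $\xi=\eta=0$ and all the
constraints \eqref{eq:cover} are tight. The unique such point has
$\alpha_j=1/(n-1)$ for every $j$, and rounding it gives
\[
  E[OBJ]=n\Big(1-\frac1{n-1}\Big)^{n-1}+\frac1{n-1}.
\]
Any two candidates cover all the points, so $0\le OPT_{IP}\le2/n$. It
follows that $(E[OBJ]-OPT_{IP})/n\to1/e$ as $n\to\infty$.

\end{document}
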